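# Averaging Without Stability for Random Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a random differential equation with a decreasing gain follows its averaged equation for all time, with no stability assumed. The equations have bounded coefficients with two bounded derivatives and an autonomous mean whose trajectories converge. We find the exact condition on the gain and the mixing rate under which every such equation does so from a random initial point with a density. Among gains no smaller than $c/t$, the gain must have logarithmic integral and the mixing must be polynomial. Otherwise there is a smooth planar gradient system that fails on an open set. If only one continuous derivative is assumed, every nonintegrable gain has a counterexample.

## 1. Introduction

Geman (1979) showed that a differential equation driven by a rapidly mixing process is close to its averaged equation on finite intervals, and on $[0,\infty)$ for a restricted class of systems. Intrator (1990, Theorem 3.2) stated the infinite-time result with no stability hypothesis, for gains $\epsilon t^{-\rho}$ with $\rho<1$ large enough in terms of the mixing rate. He added that the gain $\epsilon/t$ works under any Type II mixing. His proof treats the integrand of Geman's lemma as bounded. That integrand contains the derivative of the averaged flow, which can grow exponentially, and the conclusion fails at an unstable equilibrium.

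Unstable equilibria are exceptional starting points, so one may hope that the theorem survives for typical ones. We determine how far it does, for bounded fields with an autonomous mean.

Suppose the gain is $\epsilon/(1+t)$, the mixing is polynomial, and two derivatives are bounded. Then the noise amounts to a small change of initial point that nearly preserves volume. It follows that the approximation holds on $[0,\infty)$, in measure with respect to the initial point, whenever the averaged trajectories converge. It also follows, for an arbitrary averaged flow, that every basin of attraction is asymptotically preserved in measure. This includes riddled basins (Alexander et al., 1992).

Examples then show that the hypotheses are needed. One real-analytic system fails on an open set for every $\rho<1$. The gain $\epsilon/t$ fails for every mixing rate that is not polynomial. A $C^1$ field can fail for any given nonintegrable gain.

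The closest earlier results are the shadowing theorems of Benaïm (1996; 1999, Section 8) and Benaïm and Hirsch (1996). They show that a process whose errors decay fast enough is asymptotic to *some* averaged trajectory. Theorem 3.1(a) below is a version of this. Our addition is control of *which* trajectory is selected. The lock-in bounds of Borkar (2002) concern a stable equilibrium, and those of Li, Luo and Zhang (2026) concern a tube around a fixed target. Pemantle (1991) and Karatapanis (2021) treat degenerate equilibria in dimension one.

Two ideas are borrowed. Our Jacobian estimate follows the proof of absolute continuity of stable foliations (Anosov and Sinai, 1967), a property that also fails in class $C^1$ (Robinson and Young, 1980). The alternation of contraction and expansion in our examples goes back to Perron (1930).

## 2. Formulation and statement of the problem

A *gain* is a continuous nonincreasing function $\eta:[0,\infty)\to(0,1]$ with
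$$\Lambda(t)=\int_0^t\eta\longrightarrow\infty .$$
A *rate* is a nonincreasing function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and tends to $0$. Put $\bar\varphi(t)=t^{-1}\int_0^t\varphi$. Then $\bar\varphi\ge\varphi$, and $\bar\varphi(t)\ge1/t$ for $t\ge1$.

For $0<\epsilon\le1$ consider
$$\dot x=\epsilon\eta(t)H(x,\omega,t),\qquad \dot y=\epsilon\eta(t)G(y),\qquad x(0)=y(0)=a\in R^n.\tag{2.1}$$

Assume:

1. $H$ is jointly measurable and $C^1$ in $x$, with $|H|\le B$ and $\|H_x\|\le B$. Its mean $E[H(x,\omega,t)]=G(x)$ does not depend on $t$.

2. $|\operatorname{div}H(x,\omega,t)-\operatorname{div}H(x',\omega,t)|\le\varpi(|x-x'|)$, where $\varpi$ is a concave modulus of continuity with $\int_0^1\varpi(r)\,dr/r<\infty$. Bounded second derivatives suffice for this.

3. $H$ is Type II mixing (absolutely regular) at rate $\varphi$. That is, for every $t$, the joint law of $H$ up to time $t$ and $H$ from time $t+\delta$ on is within $\varphi(\delta)$ of the product law in total variation.

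The condition relating the gain to the mixing is:

4. For some $c>0$, $\ \sup_{t>0} e^{c\Lambda(t)}\,\bar\varphi(t)<\infty$.

If $\eta(t)\ge c_0/(1+t)$ for some $c_0>0$, condition 4 is equivalent to
$$\Lambda(t)=O(\log t)\quad\text{and}\quad\varphi(t)=O(t^{-\gamma})\ \text{ for some }\gamma>0.$$

Let $g_s$ be the flow of $G$, so that $y(t)=g_{\epsilon\Lambda(t)}(a)$. We call $s=\epsilon\Lambda(t)$ *slow time*, and a prime denotes $d/ds$. Write vol for Lebesgue measure, and set
$$e_\epsilon(a,\omega)=1\wedge\sup_{t\ge0}|x(t)-y(t)|,\qquad d(a,a')=1\wedge\sup_{s\ge0}|g_s(a)-g_s(a')| .$$
The problem is to decide when, for a bounded Borel set $S$,
$$\lim_{\epsilon\to0}\int_S E[e_\epsilon(a)]\,da=0.\tag{2.2}$$
If the solutions stay in a fixed bounded set, (2.2) implies $\int_S E\sup_t|x-y|^2\,da\to0$.

The flow is *almost equicontinuous* on $S$ if, for every $\delta>0$, there is a compact $S'\subset S$ with $\operatorname{vol}(S\setminus S')<\delta$ on which the maps $g_s$, $s\ge0$, are equicontinuous (cf. Huang, Lu and Ye, 2011). By Egorov's theorem this holds whenever $g_s(a)$ converges, as $s\to\infty$, for almost every $a\in S$.

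## 3. Averaging on $[0,\infty)$

Conditions 1–4 are in force throughout this section. Condition 3 enters only through covariances, so Rosenblatt's strong mixing at rate $\varphi$ would also do.

Write $t(u)=\Lambda^{-1}(u)$ and fix $R>0$. For a real random field $F$ and an integer $m\ge0$, define
$$D_m(F)=\sup\Big|\int_m^uF(p(v),\omega,t(v))\,dv\Big|.$$
The supremum is over $u\in[m,m+1]$ and over all $B$-Lipschitz paths $p$ in the ball of radius $R+B(m+1)$ about the origin.

**Lemma** Let $F$ be a component of $H-G$, or let $F=\operatorname{div}H-\operatorname{div}G$. Let $\varpi_F$ be a concave modulus of continuity for $F$ in $x$, and put $b=c/(2n+10)$. Then
$$E\,D_m(F)\le C\big(e^{-2bm}+\varpi_F(e^{-2bm})\big).$$

Proof: The field $F$ is bounded and centered, so $|E\,F(x,r)F(x,t)|\le C\varphi(|t-r|)$. Let $J\subset[m,m+1]$ be an interval, and let $I=t(J)$. For $r\in I$, split the following integral at $t=2r$ and use $r\eta(r)\le\Lambda(r)$:
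$$\int_{I\cap[r,\infty)}\eta(t)\varphi(t-r)\,dt\le\eta(r)\,r\bar\varphi(r)+\varphi(r)\le(\Lambda(r)+1)\bar\varphi(r).$$
By condition 4, for each fixed $x$,
$$E\Big(\int_JF(x,t(v))\,dv\Big)^2\le C(m+2)e^{-cm}.$$

Divide $[m,m+1]$ into $Q=\lceil e^{2bm}\rceil$ equal intervals $J$. Take a $1/Q$-net of the ball with at most $C((m+1)Q)^n$ points. On each $J$, a path stays within $(B+1)/Q$ of one net point. Hence
$$D_m(F)\le\varpi_F\Big(\frac{B+1}{Q}\Big)+\frac CQ+\sum_J\max_{x\in\text{net}}\Big|\int_JF(x,t(v))\,dv\Big|.$$
The last sum has expectation at most $CQ^{1+n/2}(m+2)^{(n+1)/2}e^{-cm/2}$. This is $O(e^{-2bm})$, because $b(n+4)<c/2$. ◇

**Theorem 3.1** Let $K=\{|a|\le R\}$. There is an almost surely finite random variable $Z$ such that, almost surely, for all $\epsilon\le\min(1,b/(2B))$ the limit
$$\Psi_\epsilon(a)=\lim_{t\to\infty}g_{-\epsilon\Lambda(t)}(x(t))$$
exists for all $a\in K$, and:

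(a) $|x(t)-g_{\epsilon\Lambda(t)}(\Psi_\epsilon(a))|\le\epsilon Ze^{-b\Lambda(t)}$ for all $t\ge0$ and $a\in K$;

(b) $\operatorname{vol}\{a\in K:\Psi_\epsilon(a)\in A\}\le e^{\epsilon Z}\operatorname{vol}(A)$ for every Borel set $A$.

Proof: Let $D_m$ be the sum of $D_m(F)$ over the components $F$ of $H-G$. By the lemma and condition 2,
$$Z_1=\sum_me^{bm}D_m\quad\text{and}\quad Z_2=\sum_mD_m(\operatorname{div}H-\operatorname{div}G)$$
have finite expectations. Neither depends on $\epsilon$ or $a$.

Write $x_u=x(t(u))$, so that $dx_u/du=\epsilon H(x_u,\omega,t(u))$. This path is $B$-Lipschitz. Gronwall's inequality gives
$$|x_u-g_{\epsilon(u-m)}(x_m)|\le e^B\epsilon Z_1e^{-bm},\qquad m\le u\le m+1.\tag{3.1}$$

For integers $M\ge0$, the map $\Psi^M(a)=g_{-\epsilon M}(x_M)$ is a $C^1$ diffeomorphism of $R^n$. Since $g_s$ is $e^{B|s|}$-Lipschitz, (3.1) gives, for $u\le m+1$,
$$|g_{\epsilon u}\Psi^{m+1}(a)-g_{\epsilon u}\Psi^m(a)|\le e^{B\epsilon(m+1-u)}\,e^B\epsilon Z_1e^{-bm}.$$
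Sum this over $\lfloor u\rfloor\le m<M$, using $B\epsilon\le b/2$, and add (3.1). We obtain
$$|x_u-g_{\epsilon u}\Psi^M(a)|\le C\epsilon Z_1e^{-bu},\qquad0\le u\le M.\tag{3.2}$$
The same series at $u=0$ shows that $\Psi^M$ converges uniformly on $K$ to a map $\Psi_\epsilon$. Letting $M\to\infty$ in (3.2) proves (a). Applying $g_{-\epsilon\Lambda(t)}$ in (a) shows that $\Psi_\epsilon$ is the stated limit.

By Liouville's formula,
$$\log\det D\Psi^M(a)=\epsilon\int_0^M\big[\operatorname{div}H(x_u,\omega,t(u))-\operatorname{div}G(g_{\epsilon u}\Psi^M(a))\big]\,du .$$
Add and subtract $\operatorname{div}G(x_u)$, and use (3.2). The absolute value is at most
$$\epsilon\Big(Z_2+\int_0^\infty\varpi(CZ_1e^{-bu})\,du\Big).$$
The bracket is finite by condition 2. Let $Z$ be the larger of the bracket and $CZ_1$. Then (b) holds with $\Psi^M$ in place of $\Psi_\epsilon$. It passes to the limit for open $A$ by Fatou's lemma, and to all Borel sets by outer regularity. ◇

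**Theorem 3.2** Let $S$ be a bounded Borel set.

(a) If the flow is almost equicontinuous on $S$, then $\int_Se_\epsilon(a,\omega)\,da\to0$ almost surely as $\epsilon\to0$, and (2.2) holds.

(b) Let $A$ be any closed set, with no assumption on the flow. Almost surely, the set of $a\in S$ for which exactly one of $\operatorname{dist}(x(t),A)$ and $\operatorname{dist}(y(t),A)$ tends to $0$ has volume tending to $0$ with $\epsilon$.

Proof: Take $K\supset S$, and let $S'\subset K$ be compact. By Theorem 3.1(a) at $t=0$, the map $\Psi_\epsilon$ sends $S'$ into its closed $\epsilon Z$-neighborhood $S'_{\epsilon Z}$. By Theorem 3.1(b),
$$\operatorname{vol}\{a\in S':\Psi_\epsilon(a)\notin S'\}\le e^{\epsilon Z}\operatorname{vol}(S'_{\epsilon Z}\setminus S')\longrightarrow0.\tag{3.3}$$
By inner regularity, the left side tends to $0$ for every Borel set $S'\subset K$.

Theorem 3.1(a) also gives
$$|e_\epsilon(a)-d(a,\Psi_\epsilon(a))|\le\epsilon Z.\tag{3.4}$$
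Let $S'$ be a compact set of equicontinuity. Then $d(a,\Psi_\epsilon(a))\to0$ uniformly over those $a\in S'$ with $\Psi_\epsilon(a)\in S'$. With (3.3), and $\operatorname{vol}(S\setminus S')$ arbitrarily small, this proves (a).

For (b), let $W$ be the set of points whose averaged trajectory approaches $A$. The solution $x(t)$ approaches $A$ exactly when $\Psi_\epsilon(a)\in W$. Apply (3.3) to $S\cap W$ and to $S\setminus W$. ◇

For nondegenerate additive noise, the convergence holds at almost every point, and the hypothesis on the flow is necessary.

**Theorem 3.3** Let $H=G(x)+\xi_{\lfloor t\rfloor}$, where the $\xi_i$ are bounded, centered and i.i.d. with a bounded density on $R^n$. For a bounded Borel set $S$ the following are equivalent:

(i) the flow is almost equicontinuous on $S$;

(ii) $E[e_\epsilon(a)]\to0$ as $\epsilon\to0$, for almost every $a\in S$;

(iii) (2.2) holds.

Proof: Fix $a$ and let $\epsilon$ be small. The variational equation gives $\partial x(1)/\partial\xi_0=\epsilon\Lambda(1)(I+O(\epsilon))$, uniformly in $\xi_0$. Thus $\xi_0\mapsto x(1)$ is injective, and $x(1)$ has a density bounded by $C\epsilon^{-n}$. Also $|x(1)-a|\le B\epsilon$.

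Apply Theorem 3.1 to the equation started at time $1$. The resulting $\tilde\Psi_\epsilon$ and $\tilde Z$ are independent of $\xi_0$, and
$$\Psi_\epsilon(a)=g_{-\epsilon\Lambda(1)}\tilde\Psi_\epsilon(x(1)).$$
Conditioning on $\xi_1,\xi_2,\dots$, we get for every $L$ and every Borel set $A$
$$P(\Psi_\epsilon(a)\in A,\ \tilde Z\le L)\le C_L\,\epsilon^{-n}\operatorname{vol}\{a'\in A:|a'-a|\le C_L\epsilon\}.\tag{3.5}$$

Assume (i), and let $a$ be a density point of a compact set of equicontinuity $S'$. Then $P(\Psi_\epsilon(a)\notin S')\to0$ by (3.5), and $E[e_\epsilon(a)]\to0$ by (3.4). Almost every point of $S$ is such a density point, so (ii) holds. Bounded convergence gives (iii) from (ii).

Assume (iii). Along some sequence $\epsilon\to0$, we have $E[e_\epsilon(a)]\to0$ for all $a$ in a subset $S_0$ of full measure in $S$. By (3.5), the law of $\Psi_\epsilon(a)$ is absolutely continuous. So (3.4) shows that every $d$-ball centered in $S_0$ has positive volume. These balls are Borel sets because $d$ is lower semicontinuous.

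A family of disjoint sets of positive volume is countable, so $(S_0,d)$ is separable. Lusin's theorem, applied to the identity map from $S_0$ to $(S_0,d)$, gives (i). ◇

The exceptional set in (ii) cannot be removed. Take $G(x)=\sin x$ and $a=0$, so that $y\equiv0$. For small $\epsilon$, (3.5) shows that $\Psi_\epsilon(0)\notin2\pi Z$ almost surely. Hence $x(t)$ tends to an odd multiple of $\pi$.

## 4. Examples that limit the averaging result

### The gain and the mixing rate

The following lemma compares two solutions whose noises differ in one sign. Put $N(z)=z^2\wedge4$.

**Lemma** Let $0\le s_0<s_1<s_2$, and let $q$ be deterministic with $0\le q\le2$ on $[s_0,s_2]$ and $\int_{s_1}^{s_2}q>0$. Suppose that $z$ and $\hat z$ have the same law and satisfy, on $[s_0,s_2]$,
$$z'=q\sin z+\xi,\qquad\hat z'=q\sin\hat z+\hat\xi,\qquad|\xi|,|\hat\xi|\le1 .$$
On an event $\mathcal E$ of positive probability, suppose that $z(s_0)=\hat z(s_0)$, and that $\hat\xi-\xi$ has one sign, vanishes after $s_1$, and satisfies $\int_{s_0}^{s_1}|\hat\xi-\xi|\,ds\ge h>0$. Then
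$$\sup_{s_1\le s\le s_2}E\,N(z(s))\ \ge\ P(\mathcal E)-\frac{\int_{s_0}^{s_1}q+\log(6s_2/h)}{\int_{s_1}^{s_2}q}.\tag{4.1}$$

Proof: The difference $\Delta=\hat z-z$ satisfies $\Delta'=qw\Delta+\hat\xi-\xi$, where $w$ is the mean of the cosine between $z$ and $\hat z$. We have $w\ge-1$ and $w\ge1-\frac12(N(z)+N(\hat z))$. On $\mathcal E$, variation of constants gives
$$6s_2\ge|\Delta(s_2)|\ge h\exp\Big(-\int_{s_0}^{s_1}q+\int_{s_1}^{s_2}q\Big[1-\frac{N(z)+N(\hat z)}2\Big]\Big).$$
Take logarithms, multiply by $1_{\mathcal E}$, and take expectations. The numerator in (4.1) is nonnegative because $h\le2s_2$, and (4.1) follows. ◇

Two of our examples use a *clock* $\theta'=v(\theta)$, built as follows. For $j\ge1$ let $I_j=[-2^{-j},-\frac342^{-j}]$ and $\chi_j(\theta)=\chi(2^j\theta)$. Here $\chi$ is smooth, has values in $[0,1]$, is supported in $(-1,-\frac34)$, and equals $1$ exactly on some nondegenerate interval.

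Let $v_0$ be smooth, positive on $(-\infty,0)$, constant on $(-\infty,-1]$ and zero on $[0,\infty)$. Just to the left of $0$, let it be a multiple of $\exp(-\frac1{10}\log^2|\theta|)$. Set
$$v=v_0\Big(1-\sum_j(1-\sigma_j)\chi_j\Big),\qquad0<\sigma_j\le1.$$
All derivatives of $v_0$ vanish at $0$, so $v$ is smooth with bounded derivatives for every choice of the $\sigma_j$.

As $\sigma_j\downarrow0$, the *crossing time* $\int_{I_j}d\theta/v$ and the *weighted time* $\int\chi_j\,d\theta/v$ tend continuously to infinity. Their difference stays below $\int_{I_j}d\theta/v_0$. So either of them can be given any sufficiently large value, separately for each $j$.

**Theorem 4.1** Let $\eta$ be a gain and $\varphi$ a rate for which condition 4 fails. There are:

- a function $f\in C^\infty(R^2)$, with bounded derivatives of all positive orders, all of whose gradient trajectories converge;
- a centered process $\xi$, with $|\xi|\le1$, that is Type II mixing at rate $\varphi$,

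with the following property. For $H=-\nabla f+(0,\xi(t))$, every $\epsilon\in(0,1]$ and every $a\in(-2,-1)\times(-\pi,\pi)$, the solution $y(t)$ tends to a global minimum of $f$, while
$$\limsup_{t\to\infty}E\big[\,|x(t)-y(t)|^2\wedge4\,\big]\ge1.\tag{4.2}$$
If $\eta(t)\ge c_0/(1+t)$, then $\xi$ can be taken stationary. If $\Lambda(t)$ is not $O(\log t)$, then $\xi$ can be taken to consist of independent fair signs on unit intervals.

Proof: For the last assertion we replace $\varphi$ by $1_{[0,1]}$, for which condition 4 still fails.

Put $p_k=2^{-k^2}$ and $q_k=p_k/(16k^2)$. Since condition 4 fails, there are arbitrarily large $t_k$ such that, with $m_k=\Lambda(t_k)$ and $h_k=\bar\varphi(t_k)/2$,
$$2h_k\ge e^{-q_km_k/2}.$$
We choose the $t_k$ inductively, with $m_k>2m_{k-1}$. Finitely many further lower bounds on $m_k$ are imposed below, each depending only on $k$ and on the earlier choices.

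*The potential.* Let $\lambda(\theta)$ equal $p_k$ on $I_{2k-1}$ and $-q_k$ on $I_{2k}$. Let it equal $p_1$ to the left of $I_1$, and $0$ on $[0,\infty)$. Across the gaps, interpolate by rescaled copies of one smooth monotone step. Then $\lambda$ is smooth and $|\lambda|\le1$. Multiplying $v_0$ by a constant, we may assume $v_0\ge4|\lambda_\theta|$. Since $\lambda_\theta=0$ on each $I_j$, we also have $v\ge4|\lambda_\theta|$. Define
$$f(\theta,z)=-\int_0^\theta v+\lambda(\theta)(1-\cos z).$$
In slow time the random equation is
$$\theta'=v(\theta)-\lambda_\theta(\theta)(1-\cos z),\qquad z'=-\lambda(\theta)\sin z+\xi.$$
Whatever $z$ does, $\theta'\ge v/2$, and $\theta'=v$ on each $I_j$. The time spent in each gap therefore has a bound that is independent of the $\sigma_j$ and of the noise. Also $f\ge0$, and $f=0$ for $\theta\ge0$.

Give $I_{2k-1}$ the crossing time $m_k/(4k)$, and give $I_{2k}$ the crossing time $km_k$. If $m_k$ is large enough, every solution with $\theta(0)\in(-2,-1)$ enters $I_{2k}$ by slow time $m_k/(2k)$. Consequently
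$$\theta(s)\in I_{2k}\quad\text{for }\ m_k/(2k)\le s\le km_k .\tag{4.3}$$

Now consider the averaged equation. Points with $\theta\ge0$ are fixed. For all other points $\theta\uparrow0$, and $z$ follows the flow of $-\sin z$ for the time $\int_0^s\lambda(\theta)$.

Crossing $I_{2k-1}$ adds $p_km_k/(4k)$ to this integral, and crossing $I_{2k}$ removes a quarter of that amount. For large $m_k$, the amount added is at least $2$, and the gaps following these two intervals remove at most another quarter. So the integral tends to $+\infty$. Hence $z$ always converges, and its limit is $0$ if $|z(0)|<\pi$.

*The noise.* We construct $\xi$ so that for each $k$ there are a copy $\hat\xi$ with the same law and an event $\mathcal E_k$, with $P(\mathcal E_k)\to1$, on which the following holds. The difference $\hat\xi-\xi$ has one sign, it vanishes outside $\{t:m_k/2\le\Lambda(t)\le m_k\}$, and
$$\int\eta\,|\hat\xi-\xi|\,dt\ge e^{-q_km_k}.\tag{4.4}$$

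We use two inequalities:
$$\varphi(h_kt_k)\ge h_k,\qquad\eta(t)\ge1/t_k\ \text{ if }\ \Lambda(t)\le m_k-1.\tag{4.5}$$
The first follows from $2h_k=\bar\varphi(t_k)\le h_k+\varphi(h_kt_k)$. The second follows from $1\le\Lambda(t_k)-\Lambda(t)\le t_k\eta(t)$.

To bound a mixing coefficient, we resample so that the future becomes independent of the past. The coefficient is then at most the probability that the future has changed.

(i) *General case.* Inside $\{m_k/2\le\Lambda\le m_k-1\}$ place $\lfloor(m_k/2-1)/h_k\rfloor$ consecutive intervals, over each of which $\Lambda$ increases by $h_k$. Independently on each interval, let $\xi$ be $+1$ or $-1$ with probability $h_k/4$ each, and $0$ otherwise. Let $\xi=0$ at all other times.

By (4.5), these intervals have length at most $h_kt_k$. Only the interval containing the present can link the past to the future, and it can do so only at lags $\delta\le h_kt_k$. Resampling it changes $\xi$ with probability at most $h_k\le\varphi(\delta)$. So $\xi$ mixes at rate $\varphi$.

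Let $\mathcal E_k$ be the event that some interval of the $k$th group is nonzero. Then $P(\mathcal E_k)\to1$. Obtain $\hat\xi$ by reversing the sign on the first such interval. The integral in (4.4) equals $2h_k$.

(ii) *Stationary case.* Put $\ell_k=4^{-k}h_kt_k$. Take independent Poisson processes $\Pi_k$ on $R$, of intensities $2^{k-1}/t_k$, whose points carry independent fair signs. Let $\xi^k(t)$ be the sign of the last point of $\Pi_k$ in $(t-\ell_k,t]$, or $0$ if there is none. Set $\xi=\sum_k2^{-k}\xi^k$.

Resample all points up to time $t$. This can alter $\xi$ from time $t+\delta$ on only if some $\Pi_k$ with $\ell_k>\delta$ has an old or new point in $(t-\ell_k,t]$. By (4.5), the probability of this is at most
$$\sum_{k:\,\ell_k>\delta}2^{-k}h_k\le\varphi(\delta).$$

Let $\mathcal E_k$ be the event that the first point of $\Pi_k$ after $t_k/2$ comes before $3t_k/4$, and that the next point comes more than $\ell_k$ later. Then $P(\mathcal E_k^c)\le e^{-2^{k-3}}+2^{-k}$. Reverse the sign of that first point. On $\mathcal E_k$ the change lies in $[t_k/2,t_k]$, and $\Lambda(t_k/2)\ge m_k/2$ by concavity. The integral in (4.4) is at least $c_08^{-k}h_k$, which suffices when $m_k$ is large.

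(iii) *Independent signs.* Here $h_k=1/(2t_k)$. Reverse the sign on the first interval $[i,i+1)$ with $\Lambda(i)\ge m_k/2$. By (4.5), the integral in (4.4) is at least $2/t_k=4h_k$.

*Conclusion.* Fix $\epsilon$ and let $k>1/\epsilon$. By (4.3), the solutions driven by $\xi$ and $\hat\xi$ satisfy the hypotheses of the lemma with
$$q=q_k,\qquad(s_0,s_1,s_2)=\epsilon m_k\,(\tfrac12,1,k),\qquad h=\epsilon e^{-q_km_k}.$$
Require also $\log(6km_k)\le q_km_k$. The right side of (4.1) is then at least $P(\mathcal E_k)-3/(\epsilon(k-1))$, which tends to $1$. The second coordinate of $y$ tends to $0$, so (4.2) follows. ◇

Theorems 3.2 and 4.1 together give the exact criterion.

**Corollary 4.2** Fix a gain and a rate. Condition 4 is necessary and sufficient for (2.2) to hold for all bounded Borel sets $S$ and all systems satisfying conditions 1–3 whose averaged trajectories converge.

For power gains the failure occurs even in an explicit analytic system.

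**Theorem 4.3** On $R\times C\times R$ consider
$$r'=-\tfrac12r^3,\qquad\zeta'=(i-\tfrac12)r^2\zeta,\qquad z'=(\operatorname{Re}\zeta-r)\sin z+\xi,$$
where $\xi$ consists of independent fair signs on unit intervals of $t$. Let $\eta=(1+t)^{-\rho}$ with $0\le\rho<1$, and let $0<\epsilon\le1$. For every initial point in the open set
$$0<r<1,\qquad r<|\zeta|<\sqrt5\,r,\qquad|z|<\pi,$$
the averaged solution tends to $0$ and (4.2) holds.

These solutions stay in $\{|r|\le1,\ |\zeta|\le3\}$, so a cutoff outside that set makes conditions 1–3 hold.

Proof: With $\tau=s+r(0)^{-2}$ we have $r=\tau^{-1/2}$ and $\zeta=A\tau^{i-1/2}$, where $1<|A|<\sqrt5$. The coefficient of $\sin z$ is
$$q(s)=\tau^{-1/2}\big(\operatorname{Re}(A\tau^i)-1\big).$$
Since $|i+\frac12|=\sqrt5/2$, we have $\int_0^sq\le2(|A|/\sqrt5-1)\sqrt\tau+C\to-\infty$. So the averaged solution tends to $0$.

Since $|A|>1$, there are $\kappa>0$ and arbitrarily large $s_0$ with $q\ge\kappa s_0^{-1/2}$ on $[s_0,(1+\kappa)s_0]$. Reverse the sign on the first whole unit interval after slow time $s_0$. This interval ends by slow time $s_1=s_0+2$, and its slow length is at least $s_0^{-C}$. With $s_2=(1+\kappa)s_0$, the right side of (4.1) is $1-O(s_0^{-1/2}\log s_0)$. ◇

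### The smoothness of the field

Theorem 3.1(a) does not use condition 2. The next example shows that the averaging result does need a condition of this kind.

**Theorem 4.4** For every gain $\eta$ there is a bounded $C^1$ field $G$ on $R^3$, with bounded derivative and with almost every trajectory convergent, that has the following property. Let $H=G+(0,\xi_{\lfloor t\rfloor},0)$, with the $\xi_i$ independent and uniform on $[-1,1]$. Then for every $\epsilon\in(0,1]$ and almost every $a\in(-2,-1)\times R\times(0,1)$,
$$\limsup_{t\to\infty}P(|x(t)-y(t)|\ge1)\ge\tfrac12 .$$
If $\eta=1/(1+t)$ and $0<\beta<1$, then $DG$ can be given the modulus of continuity $C\log^{-\beta}(1/r)$ for small $r$.

For $\beta>1$ this modulus satisfies condition 2. So $\beta=1$ is the critical exponent for the harmonic gain.

Proof: Let $\psi$ be smooth and $2\pi$-periodic, with $0\le\psi\le1$, with $\psi=0$ on $[-\frac12,\frac12]$, and with $\psi=1$ on $[1,2\pi-1]$. With $p_k=2^{-k^2}$, define $G$ by
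$$\begin{aligned}\theta'&=v(\theta),\\ z'&=-\sum_k\alpha_k\delta_k\,\chi_{4k-3}(\theta)\sin(z/\delta_k),\\ w'&=\sum_k\Big[p_k(\chi_{4k}-\chi_{4k-2})(\theta)\tanh w+\delta_k^3\,\chi_{4k-1}(\theta)\,\psi(z/\delta_k)\Big].\end{aligned}$$
Stage $k$ has four phases. It gathers $z$ near the lattice $2\pi\delta_kZ$, contracts $w$, increases $w$ if $z$ is away from the lattice, and finally expands $w$.

*Parameters.* Let $T_j$ be the weighted time of $I_j$, and take $\sigma_{4k-1}=1$. Make the choices for stage $k$ in this order.

- Take $T=T_{4k-3}$ so large that $\alpha_k:=4^k/T\le1/k$, and that every clock started in $(-2,-1)$ enters $I_{4k-2}$ by slow time $2T$.
- Take $\delta_k\le16^{-k}$ smaller than the slow time the clock spends in $\{\chi_{4k-1}=1\}$, and such that
$$\delta_k\le k^{-2}\,\eta\big(\Lambda^{-1}(2kT)+2\big).\tag{4.6}$$
- Take $T_{4k}$ large, with $\frac12\delta_k^4e^{p_kT_{4k}}\ge\sinh2$, and put $T_{4k-2}=T_{4k}+1/p_k$.

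*Regularity.* The first and third components of $G$ have bounded continuous derivatives up to order two. The terms of the second component have disjoint supports. The $k$th term has first derivatives $O(\alpha_k)$ and second derivatives $O(\alpha_k/\delta_k)$. Hence $G$ is $C^1$, and $DG$ has modulus
$$C\big(r+\sup_k\alpha_k\min(1,r/\delta_k)\big).$$
If $\eta=1/(1+t)$, we may take $\delta_k=e^{-4kT}$ once $T$ is large. Enlarging $T$ further gives $\alpha_k\le\log^{-\beta}(1/\delta_k)$. The asserted modulus follows, since $\log^{-\beta}(1/r)$ and $r\log^\beta(1/r)$ are both increasing for small $r$.

*The averaged equation.* Points with $\theta\ge0$ are fixed, so let $\theta(0)<0$. Stage $k$ moves $z$ by at most $\pi\delta_k$, so $z$ converges. Its first phase multiplies $\tan(z/2\delta_k)$ by $e^{-4^k}$. After that phase $\psi(z/\delta_k)=0$, unless $z$ entered the phase in a set that has length $O(e^{-4^k})$ in each unit interval.

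The earlier stages move $z$ a bounded distance, and they contract lengths by a factor of at most $\exp(\sum_{j<k}4^j)\le e^{4^k/3}$. So in any bounded interval, the exceptional initial values of $z$ have summable lengths.

By the Borel–Cantelli lemma and Fubini's theorem, almost every trajectory has $\psi=0$ in the third phase of all late stages. During such a stage $|\sinh w|$ never exceeds its starting value, and at the end it has been divided by $e$. Thus $w\to0$.

*The random equation.* The clock is unaffected by the noise, and $w$ remains positive. Let $k\ge1/\epsilon$, and let $s^*$ be the first slow time at which $\chi_{4k-1}=1$. After the clock enters $I_{4k-2}$, the coordinate $z$ has no drift for the rest of the stage.

Let $[i,i+1)$ be the first whole unit interval after this entry. It ends before $s^*$, because $T_{4k-2}\ge2$. Given the other noise variables, $z(s^*)$ is therefore an affine function of $\xi_i$, and by (4.6) its slope is at least $k\delta_k$. It follows that
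$$P\big(z(s^*)/\delta_k\in[\tfrac32,2\pi-\tfrac32]\bmod2\pi\big)\longrightarrow1-\tfrac3{2\pi}>\tfrac12 .$$

On this event $\psi(z/\delta_k)=1$ throughout $[s^*,s^*+\delta_k/2]$, because $|z'|\le1$ there. So $w\ge\delta_k^4/2$ after the third phase. The fourth phase multiplies $\sinh w$ by $e^{p_kT_{4k}}$, and hence $w\ge2$ at the deterministic time when the stage ends. The averaged $w$ tends to $0$, which completes the proof. ◇

## 5. An application to synaptic modification in a BCM neuron

Intrator applied his theorem to the learning rule of Bienenstock, Cooper and Munro (1982), in the form
$$\dot m=\epsilon\eta(t)\Big[(X\cdot m)^2-\tfrac43(X\cdot m)\Theta_m\Big]X,\qquad\Theta_m=E[(X\cdot m)^2].\tag{5.1}$$
Let the input $X(t)$ be measurable and Type II mixing at rate $\varphi$, with $|X|\le1$ and a law that does not depend on $t$. Assume $\Theta_m\ge\kappa|m|^2$ for some $\kappa>0$. Let $\bar m$ be the averaged solution with the same initial weights $m_0$.

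**Corollary 5.1** Suppose condition 4 holds, as it does for $\eta=1/(1+t)$ and any polynomial mixing rate. Then for every bounded Borel set $S$,
$$\lim_{\epsilon\to0}\int_SE\sup_{t\ge0}|m(t)-\bar m(t)|^2\,dm_0=0 .$$

Proof: We have
$$\tfrac12\tfrac{d}{dt}|m|^2=\epsilon\eta\,(X\cdot m)^2\big(X\cdot m-\tfrac43\Theta_m\big),$$
which is nonpositive when $|m|\ge3/(4\kappa)$. So every large ball is invariant for both equations. Cutting off the field outside such a ball gives conditions 1–3.

Inside the ball, the averaged field is $-\nabla R$ for the polynomial $R(m)=\frac13(\Theta_m^2-E[(X\cdot m)^3])$. Every bounded trajectory of a real-analytic gradient field converges (Łojasiewicz, 1984). Theorem 3.2(a) now applies. ◇

The limit of $\bar m$ need not be a local minimum of $R$. With one synapse, and an input equal to $0$ or $1$ with equal probabilities, the averaged field is $\frac12m^2(1-\frac23m)$. Every negative weight then converges to the inflection point $0$. The corollary covers these trajectories although their limit is unstable.

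## 6. Summary

For systems satisfying conditions 1–3 with convergent averaged trajectories, infinite-time averaging from a random initial point is guaranteed exactly when $e^{c\Lambda}\bar\varphi$ is bounded for some $c>0$. In particular, the gain $\epsilon/(1+t)$ is sufficient exactly for polynomial mixing rates, and no gain $\epsilon(1+t)^{-\rho}$ with $\rho<1$ is sufficient. For fields that are only $C^1$, no nonintegrable gain is sufficient. We have not settled the borderline modulus $1/\log(1/r)$, or which slower gains work within the class of polynomial gradient fields.

## References

J. C. Alexander, J. A. Yorke, Z. You and I. Kan, Riddled basins. *Int. J. Bifurcation and Chaos* 2 (1992), 795–813.

D. V. Anosov and Ya. G. Sinai, Some smooth ergodic systems. *Russian Math. Surveys* 22:5 (1967), 103–167.

M. Benaïm, A dynamical system approach to stochastic approximations. *SIAM J. Control Optim.* 34 (1996), 437–472.

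M. Benaïm, Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709 (1999), 1–68.

M. Benaïm and M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8 (1996), 141–176.

E. L. Bienenstock, L. N Cooper and P. W. Munro, Theory for the development of neuron selectivity: orientation specificity and binocular interaction in visual cortex. *J. Neurosci.* 2 (1982), 32–48.

V. S. Borkar, On the lock-in probability of stochastic approximation. *Combin. Probab. Comput.* 11 (2002), 11–20.

S. Geman, Some averaging and stability results for random differential equations. *SIAM J. Appl. Math.* 36 (1979), 86–105.

W. Huang, P. Lu and X. Ye, Measure-theoretical sensitivity and equicontinuity. *Israel J. Math.* 183 (2011), 233–283.

N. Intrator, An averaging result for random differential equations. Technical Report 54, Center for Neural Science, Brown University (1990).

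K. Karatapanis, One-dimensional system arising in stochastic gradient descent. *Adv. Appl. Probab.* 53 (2021), 575–607.

J. Li, Y. Luo and X. Zhang, Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833 (2026).

S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna (1984), 115–117.

R. Pemantle, When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.* 113 (1991), 235–243.

O. Perron, Die Stabilitätsfrage bei Differentialgleichungen. *Math. Z.* 32 (1930), 703–728.

C. Robinson and L.-S. Young, Nonabsolutely continuous foliations for an Anosov diffeomorphism. *Invent. Math.* 61 (1980), 159–176.
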